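# On Tracking Certainty Equivalents from Realized Returns: the Gaussian, the Zeros and the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-divergence model of Nock, Magdalou, Briys and Nielsen extends Markowitz' portfolio theory from Gaussian returns to exponential families, and scores a portfolio by its certainty equivalent. Their on-line algorithm is given the law of the market after each round. An investor sees only one draw from that law. We show that the cost of this difference is determined by the *complex zeros* of the moment generating function. In any dimension, for families with regular exponential tails, the minimax regret over $T$ rounds against references of path length $P$ is

$$T^{o(1)}\max\Big\{T^{\gamma},\ T^{\frac{1+\gamma}{3-\gamma}}P^{\frac{2-2\gamma}{3-\gamma}}\Big\},$$

where $\gamma$ is the largest value of a plurisubharmonic measure on the zeros, shifted by the portfolios. The lower bound needs no regularity of the tails, and every $\gamma\in[0,1)$ occurs. Among light-tailed families, including all sub-Gaussian ones, Markowitz' Gaussian is the *only* one with regret $O(T^{1-c})$ for some $c>0$. For the others, under a lower bound on the density, the regret is $T^{1-(K+o(1))/\ln\ln T}$, and we identify $K$.

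## 1. Introduction

Heraclitus is said to have warned that one cannot step twice into the same river. An investor is no better off: by the time a return has been observed, the market that produced it may have changed. This does no harm to someone who cares only about expected returns, since a single return is an unbiased estimate of its own mean. A risk-averse investor cares about *certainty equivalents* (Markowitz, 1952), which are not linear in the law of the returns.

Following early work on risk in on-line learning (Even-Dar et al., 2006; Warmuth & Kuzmin, 2006), Nock et al. (2011) set out to track certainty equivalents without the Gaussian assumption. They computed these quantities exactly for exponential families, and bounded the cumulated certainty equivalents of an on-line algorithm in terms of those of a drifting reference portfolio.

Their update uses the natural parameter $\theta_t$ of the market. With that information, the problem is one of on-line optimization with strongly concave gains, which is now well understood. The regret is $O(\ln T)$ against a fixed reference (Hazan et al., 2007), and $\tilde O(1+T^{1/3}P^{2/3})$ against a reference of path length $P$ (Baby & Wang, 2022; Wang et al., 2026; Zhang et al., 2026). The family affects only the constants. But $\theta_t$ is not observable. Work on risk-averse learning from samples avoids the difficulty by drawing several samples per round from slowly varying laws (Wang et al., 2024). A basic question about the model thus remains: *in which markets can certainty equivalents be tracked from the returns alone, and how fast?*

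In this paper, we answer it with two theorems. Theorem 1 attaches an exponent $\gamma\in[0,1]$ to every market, proves a regret lower bound in terms of $\gamma$, and matches it for all path lengths when the tails are regular. With one risky asset, $\gamma$ is the largest probability that a planar Brownian motion, started at a shifted zero of the moment generating function, hits the parameter interval before leaving a strip. Theorem 2 treats light tails. There, the Gaussian family has logarithmic regret, and *every other family* has regret $T^{1-o(1)}$.

Several of our tools are borrowed. The duality between estimators and pairs of hard priors follows Donoho & Liu (1991), Juditsky & Nemirovski (2009) and, most closely, Polyanskiy & Wu (2019), who also use complex analysis to evaluate it in specific estimation problems. Harmonic measure is known to govern the stability of analytic continuation (Trefethen, 2020). Lattimore (2022) constructed partial monitoring games with any regret exponent in $[1/2,1]$. To our knowledge, the formula linking regret to zeros and the resulting characterization of the Gaussian are new.

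Section 2 presents the model and the exponent. Section 3 gives the algorithm and the minimax rate. Section 4 treats light tails, Section 5 works out examples, and Section 6 concludes.

**Notations** The Euclidean norm is $|\cdot|$, and $\sigma_{\mathbb K}(w)\doteq\sup_{x\in\mathbb K}x^\top w$ is the support function of a set $\mathbb K$. We abbreviate plurisubharmonic as *psh*. The letters $c,C$ denote positive constants which may change from line to line. They may depend on the market and on quantities fixed in a proof, but never on $T,P,L,M,N,n$ or $\epsilon$.

## 2. The mean-divergence model with hidden parameters

There are $d$ risky assets and cash. Portfolios form the simplex $\mathbb P\doteq\{\alpha\in\mathbb R_+^d:\sum_i\alpha_i\le1\}$, the remainder being held in cash, and $w\in\mathbb R^d$ is the vector of excess returns.

Let $\mu$ be a probability measure on $\mathbb R^d$ with mean zero, not supported by a hyperplane. It generates the exponential family with densities

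$$p_\theta(w)\doteq e^{\theta^\top w-\psi(\theta)}\quad\text{with respect to }\mu,\qquad \psi\doteq\ln Z,\qquad Z(z)\doteq\int e^{z^\top w}\,d\mu(w).$$

Thus the origin is placed at the risk-neutral member of the family. Let $\mathbb D$ be the interior of $\{x\in\mathbb R^d:Z(x)<\infty\}$, so that $Z$ is holomorphic on $\mathbb D+i\mathbb R^d$. We write $\mathrm E_\theta$ for expectation under $p_\theta$, and $b$ for the Lebesgue density of the absolutely continuous part of $\mu$.

For the utility $-e^{-ax}$ with risk aversion $a>0$, the certainty equivalent is (Nock et al., 2011, Theorem 1)

$$\mathrm{CE}(\alpha;\theta)=\frac{\psi(\theta)-\psi(\theta-a\alpha)}{a},\qquad \nabla_\alpha\mathrm{CE}(\alpha;\theta)=\nabla\psi(\theta-a\alpha).\tag{1}$$

A *market* is a triple $(\mu,\Theta,a)$, where $\Theta$ is a compact convex set of parameters such that

$$a\mathbb P\subseteq\Theta,\qquad \Theta-2a\mathbb P\subset\mathbb D.\tag{2}$$

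Since $\nabla\psi(0)=0$, the first condition ensures that every portfolio is optimal in some state of the market. The second ensures that utilities have finite variance. By compactness, there are $0<\lambda\le\Lambda$ such that $\lambda I\preceq-\nabla_\alpha^2\mathrm{CE}\preceq\Lambda I$ on $\mathbb P\times\Theta$.

The investor knows $(\mu,\Theta,a)$, but not the sequence $\theta_1,\dots,\theta_T\in\Theta$. At round $t$ the investor picks $\alpha_t\in\mathbb P$, possibly at random, and then sees an independent draw $w_t\sim p_{\theta_t}$. The minimax regret is

$$R_T(P)\doteq\inf_{\text{algorithms}}\ \sup\ \mathrm E\sum_{t=1}^T\big[\mathrm{CE}(r_t;\theta_t)-\mathrm{CE}(\alpha_t;\theta_t)\big].$$

The supremum is over deterministic sequences $\theta_t\in\Theta$ and $r_t\in\mathbb P$ with $\sum_{t<T}\|r_{t+1}-r_t\|_1\le P$.

To define the exponent, put

$$\mathbb B\doteq\tfrac12(\Theta+\mathbb D),\qquad\Omega\doteq\mathbb B+i\mathbb R^d,\qquad \mathbb S\doteq\{z\in\Omega: Z(z-a\alpha)=0\text{ for some }\alpha\in\mathbb P\}.$$

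By (2), $\Theta\subset\mathbb B$ and $\mathbb B-a\mathbb P\subseteq\mathbb D$. The set $\mathbb S$ of *shifted zeros* is therefore well defined. It is closed in $\Omega$ and disjoint from $\Theta$. For a convex open set $\Omega'\subseteq\mathbb C^d$ containing $\Theta$, the relative extremal function is

$$u_{\Omega'}(z)\doteq\sup\{v(z): v\text{ psh on }\Omega',\ v\le1,\ v\le0\text{ on }\Theta\}.$$

We call such functions $v$ *competitors*, and write $u\doteq u_\Omega$. The function $1-u$ is the plurisubharmonic measure of $\Theta$. When $d=1$, it is the harmonic measure of $\Theta$ in $\Omega\setminus\Theta$. The *exponent of the market* is

$$\gamma\doteq\sup_{z\in\mathbb S}\,\big(1-u(z)\big),\qquad\text{with }\gamma\doteq0\text{ if }\mathbb S=\emptyset.\tag{3}$$

The following facts are classical for bounded domains (Klimek, 1991). We include proofs because $\Omega$ is unbounded.

**Lemma 1** *(i) $u_{\Omega'}$ is psh, takes values in $[0,1]$, and vanishes on $\Theta$.*

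*(ii) Let $H$ be holomorphic on $\Omega'$, with $|H|\le\epsilon$ on $\Theta$ and $|H|\le\epsilon M$ on $\Omega'$, where $M\ge1$. Then $|H|\le\epsilon M^{u_{\Omega'}}$.*

*(iii) If convex open sets $\Omega_k\supset\Theta$ increase to $\Omega$, then $u_{\Omega_k}$ decreases to $u$.*

*(iv) If $\mathbb D$ contains no line, then $\{u\le\varrho\}$ is compact for every $\varrho<1$.*

**Proof:** (i) The upper semicontinuous regularization $u^*$ of $u_{\Omega'}$ is psh with values in $[0,1]$. Let $x$ be real and close to a given interior point of $\Theta$, and let $y\ne0$ be real. For a competitor $v$, the function $s\mapsto v(x+sy/|y|)$ is subharmonic and at most $1$ on a disc $|s|<\rho$ of fixed radius, and is at most $0$ on its real diameter. The maximum principle on the half-disc gives $v(x+iy)\le\frac4\pi\arctan(|y|/\rho)$ for $|y|<\rho$. Hence $u^*=0$ on the real interior of $\Theta$.

A segment is not thin at its endpoints (Ransford, 1995, §3.8): the value of a subharmonic function at an endpoint is its upper limit along the segment. So $u^*=0$ on all of $\Theta$. Thus $u^*$ is a competitor, and equals $u_{\Omega'}$.

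(ii) For $M>1$, the function $\ln(|H|/\epsilon)/\ln M$ is a competitor. The case $M=1$ is trivial.

(iii) The decreasing limit is at least $u$, and is a competitor on $\Omega$.

(iv) Since $\mathbb B$ contains no line, there is a basis $e_1,\dots,e_d$ of $\mathbb R^d$ with all $\sigma_{\mathbb B}(e_j)$ finite. For any $e\neq0$ with $\sigma_{\mathbb B}(e)<\infty$, let $m_e$ be a Möbius map of $\{\operatorname{Re}s<\sigma_{\mathbb B}(e)\}$ onto the unit disc, and let $k_e\doteq\max_{\theta\in\Theta}|m_e(e^\top\theta)|<1$. Then $(|m_e(e^\top z)|-k_e)/(1-k_e)$ is a competitor.

A sequence leaving every compact subset of $\Omega$ has a subsequence which either converges to a boundary point or has $|e_j^\top z|\to\infty$ for some $j$. Take $e$ to be a supporting normal at that point in the first case, and $e_j$ in the second. The competitor, and hence $u$, tends to $1$ along the subsequence. So $\{u\le\varrho\}$ is relatively compact in $\Omega$.

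It remains to show that $u$ is continuous. Fix $\eta\in(0,1)$, and let $\mathbb K$ be the closure of $\{u<1-\eta\}$. For small $y\in\mathbb C^d$ we have $\mathbb K+y\subset\Omega$ and, by upper semicontinuity, $u(\cdot+y)<\eta$ on $\Theta$. The functions $\max\{u,u(\cdot+y)-\eta\}$ on $\Omega\cap(\Omega-y)$ and $u$ on $\Omega\setminus\mathbb K$ agree on the overlap, and together define a competitor. Hence $u(z+y)\le u(z)+\eta$ whenever $z,z+y\in\Omega$. □

**General comments** To follow the gradient (1), the investor needs a statistic $f$ with $\mathrm E_\theta f\approx\nabla\psi(\theta-a\alpha)$, that is,

$$\int f(w)e^{\theta^\top w}d\mu(w)\approx Z(\theta)\,\frac{\nabla Z(\theta-a\alpha)}{Z(\theta-a\alpha)}\qquad\text{on }\Theta.$$

If $f$ has finite variance throughout $\Theta$, the left side extends holomorphically to $\Omega$, by the Cauchy–Schwarz inequality. The right side typically has poles on $\mathbb S$. A small bias then forces a large variance, and $\gamma$ will turn out to fix the rate of exchange between the two.

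## 3. Tracking portfolios from returns

We say that $\mu$ has *regular tails* if $\mathbb D$ contains no line and there is $w_0\in\mathbb R^d$ such that, for every $\rho>0$ and some $c_\rho>0$,

$$b(w_0+w)\ge c_\rho\exp\big(-\sigma_{\mathbb D}(w)-\rho|w|\big)\quad\text{for almost all }w.\tag{4}$$

In words, the density decays no faster, on the exponential scale, than $\mathbb D$ indicates. Nothing is required where $\sigma_{\mathbb D}=\infty$, so returns may be bounded below. Condition (4) holds for positive continuous densities of the form $\exp(-\|w\|+o(|w|))$, for any norm. It holds for centered gamma laws, and is preserved by products and invertible linear maps.

For $M\geq 1$, an *$(\epsilon,M)$-estimator* is a measurable map $f:\mathbb P\times\mathbb R^d\to\mathbb R^d$ such that, for all $\alpha\in\mathbb P$ and $\theta\in\Theta$,

$$|\mathrm E_\theta f(\alpha,w)-\nabla\psi(\theta-a\alpha)|\le\epsilon,\qquad\mathrm E_\theta|f(\alpha,w)|^2\le M^2.$$

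Our algorithm $\mathcal A_{f,N}$ takes such an estimator and an integer $N\ge1$. It keeps a distribution $q_t$ on the grid $\mathbb G\doteq\mathbb P\cap N^{-1}\mathbb Z^d$, with $q_1$ uniform. Let $\eta\doteq\lambda/(8M^2+8\lambda^2)$ and $\phi(y)\doteq1+y+y^2/2$. The algorithm plays $\alpha_t\doteq\sum_xq_t(x)x$, observes $w_t$, and sets

$$y_t(x)\doteq\eta\Big[f(\alpha_t,w_t)^\top(x-\alpha_t)-\frac\lambda8|x-\alpha_t|^2\Big],\qquad W_t\doteq\sum_xq_t(x)\phi(y_t(x)),$$

$$q_{t+1}(x)\doteq\Big(1-\frac1T\Big)\frac{q_t(x)\phi(y_t(x))}{W_t}+\frac1{T\,\#\mathbb G}.$$

This is the fixed-share update of Herbster & Warmuth (1998). The exponential is replaced by the function $\phi$ of Catoni (2012), because $f$ is only known to have two moments.

For $\beta\in[0,1]$, define $L_\beta\doteq\min\{T,(T/P)^{2/(3-\beta)}\}$, with $L_\beta\doteq T$ if $P=0$, and

$$\Phi_\beta(T,P)\doteq TL_\beta^{\beta-1}=\max\Big\{T^\beta,\ T^{\frac{1+\beta}{3-\beta}}P^{\frac{2-2\beta}{3-\beta}}\Big\}.$$

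**Theorem 1** *Fix a market and $\kappa>0$. There are $c,C>0$ such that, for all $T\ge2$ and $0\le P\le T$:*

*(i) $R_T(P)\ge c\,T^{-\kappa}\,\Phi_\gamma(T,P)$;*

*(ii) if $\mu$ has regular tails, then $R_T(P)\le C\,T^{\kappa}\,\Phi_\gamma(T,P)$.*

*In particular, regular tails imply $R_T(0)=T^{\gamma+o(1)}$.*

**Proof:** The ratio $\ln\Phi_\beta/\ln T$ is Lipschitz in $\beta$, uniformly in $T$ and $P$. Also, $R_T(P)\le CT=C\Phi_1$ trivially. It therefore suffices to prove

$$R_T(P)\ge c\,\Phi_\beta(T,P)\qquad\text{for }\beta=0\text{ and for }0<\beta<\gamma,\tag{5}$$

and, under regular tails,

$$R_T(P)\le C\,\Phi_\beta(T,P)\ln T\qquad\text{for }\gamma<\beta<1.\tag{6}$$

**The lower bound.** Fix an interior point $\alpha_0$ of $\mathbb P$ and a real unit vector $v$, and put $G(\theta)\doteq\partial_v\psi(\theta-a\alpha_0)$. Let $U$ be the uniform law on $\Theta$. For a signed measure $\pi$ on $\Theta$, write $p_\pi\doteq\int p_\theta\,d\pi$. Put $\|f\|_U^2\doteq\int f^2p_U\,d\mu$. For $L\ge1$, define

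$$\omega(L)\doteq\inf_{f,\,c_0}\ \max\Big\{\sup_{\theta\in\Theta}|G(\theta)-c_0-\mathrm E_\theta f|,\ \frac{\|f\|_U}{\sqrt L}\Big\},$$

where $f$ ranges over bounded measurable real functions and $c_0$ over $\mathbb R$. We have

$$0<\omega(1)/\sqrt L\le\omega(L)\le\sup_\Theta|G|.\tag{7}$$

Positivity holds because $G$ is continuous and not constant, while $\int|\mathrm E_\theta f|\,dU\le\|f\|_U$.

**Lemma 2** *Let $L\ge1$ be an integer, $0<\epsilon<\omega(L)$ and $P\ge(\lceil T/L\rceil-1)\epsilon$. Then $R_T(P)\ge cT\epsilon^2$.*

**Proof:** In the space of continuous functions on $\Theta$, consider all functions $c_0+\mathrm E_\theta f+g(\theta)$ with $\|f\|_U\le\epsilon\sqrt L$ and $\sup|g|<\epsilon$. They form an open convex set which does not contain $G$. The Hahn–Banach theorem separates it from $G$ by a signed measure $\Delta$ with $|\Delta|(\Theta)=1$. Optimizing over $c_0$, $f$ and $g$ gives

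$$\Delta(\Theta)=0,\qquad\int G\,d\Delta\ge\epsilon+\epsilon\sqrt L\Big(\int\frac{p_\Delta^2}{p_U}\,d\mu\Big)^{1/2}.$$

Let $\xi\doteq\int\nabla\psi(\theta-a\alpha_0)\,d\Delta$, so that $|\xi|\ge\int G\,d\Delta$. After multiplying $\Delta$ by $\epsilon/|\xi|$, we have

$$\Delta(\Theta)=0,\qquad|\Delta|(\Theta)\le1,\qquad|\xi|=\epsilon,\qquad\int\frac{p_\Delta^2}{p_U}\,d\mu\le\frac1L.$$

For a small constant $\tau>0$, define two probability measures on $\Theta$:

$$\pi_\pm\doteq\tau(U+|\Delta|\pm\Delta)+(1-\tau')\,\delta_{\bar\theta},\qquad\tau'\doteq\tau+\tau|\Delta|(\Theta).$$

The atom $\bar\theta$ is chosen to solve

$$(1-\tau')\nabla\psi(\bar\theta-a\alpha_0)=-\tau\int\nabla\psi(\theta-a\alpha_0)\,d(U+|\Delta|).$$

The right side is $O(\tau)$ uniformly in $\Delta$. Moreover, $\nabla\psi$ is a local diffeomorphism fixing $0$, and $a\alpha_0$ is interior to $\Theta$. So a solution $\bar\theta\in\Theta$ exists for all $\tau$ below a threshold independent of $\Delta$.

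The averages $\mathrm{CE}_\pm(\alpha)\doteq\int\mathrm{CE}(\alpha;\theta)\,d\pi_\pm$ now have gradients $\pm\tau\xi$ at $\alpha_0$. Put $r_\pm\doteq\alpha_0\pm\tau\xi/\Lambda$. Since $\epsilon$ is bounded by (7), we can fix $\tau\le\lambda/(2\Lambda)$ small enough that $r_\pm\in\mathbb P$ and $\|r_+-r_-\|_1\le\epsilon$. Smoothness gives

$$\mathrm{CE}_\pm(r_\pm)-\mathrm{CE}_\pm(\alpha_0)\ge\frac{\tau^2\epsilon^2}{2\Lambda}.\tag{8}$$

Split time into blocks of length $L$, the last possibly shorter. In each block, draw an independent fair sign $\varsigma$, use the reference $r_\varsigma$, and draw the $\theta_t$ independently from $\pi_\varsigma$. The path length is at most $P$. Since $p_{\pi_\pm}\ge\tau p_U$,

$$\int\big(\sqrt{p_{\pi_+}}-\sqrt{p_{\pi_-}}\big)^2d\mu\le\int\frac{4\tau^2p_\Delta^2}{4\tau p_U}\,d\mu\le\frac\tau L.$$

Let $m_t$ be the conditional mean of the current sign, given the investor's information before round $t$. Let $Q_\pm$ be the joint densities, under the two signs, of the earlier returns of the block. The squared Hellinger distance is subadditive over products, so

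$$\mathrm Em_t^2=\int\frac{(Q_+-Q_-)^2}{2(Q_++Q_-)}\le\int\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le\tau.$$

Given the sign, $\theta_t$ is independent of $\alpha_t$. Strong concavity therefore yields

$$\mathrm E[\mathrm{CE}(\alpha_t;\theta_t)-\mathrm{CE}(\alpha_0;\theta_t)]\le\mathrm E\Big[\tau m_t\xi^\top(\alpha_t-\alpha_0)-\frac\lambda2|\alpha_t-\alpha_0|^2\Big]\le\frac{\tau^3\epsilon^2}{2\lambda}\le\frac{\tau^2\epsilon^2}{4\Lambda}.$$

With (8), the expected regret is at least $\tau^2\epsilon^2/(4\Lambda)$ per round. Some deterministic pair of sequences does at least as well as this average. □

We now use the zeros to bound $\omega$. To a holomorphic function $F$ on $\Omega$, associate

$$H_F(z)\doteq F(z)Z(z-a\alpha_0)-Z(z)\,\partial_vZ(z-a\alpha_0).$$

**Lemma 3** *Let $\mathbb O\subseteq\Omega$ be open and meet $\mathbb S$. One can choose $\alpha_0$, $v$, a compact set $\mathbb K\subset\mathbb O$ and $c>0$ such that $\max_{\mathbb K}|H_F|\ge c$ for every $F$.*

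**Proof:** There is a zero $\zeta$ of $Z$ such that $\zeta+a\alpha\in\mathbb O$ for a nonempty open set of interior portfolios $\alpha$. By the identity theorem, $Z$ cannot vanish identically on a nonempty open piece of $\zeta+\mathbb R^d$. We can thus choose $\alpha_0$ so that $z_0\doteq\zeta+a\alpha_0\in\mathbb O$ and $Z(z_0)\ne0$. For the same reason, we can choose $v$ so that $s\mapsto Z(\zeta+sv)$ has an isolated zero at $0$, of some order $m\ge1$. For small $\rho>0$, the residue theorem gives

$$\frac1{2\pi i}\oint_{|s|=\rho}\frac{H_F(z_0+sv)}{Z(\zeta+sv)}\,ds=-mZ(z_0).$$

The right side is nonzero and does not depend on $F$. Take $\mathbb K\doteq\{z_0+sv:|s|=\rho\}$. □

Given $\alpha_0$, $v$ and $L$, pick $(f,c_0)$ which attains the infimum defining $\omega\doteq\omega(L)$ within a factor $2$. Set

$$F(z)\doteq\int(f(w)+c_0)e^{z^\top w}d\mu(w).$$

On $\Theta$ we have $H_F(\theta)=Z(\theta)Z(\theta-a\alpha_0)(c_0+\mathrm E_\theta f-G(\theta))$. Hence

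$$|H_F|\le C\omega\quad\text{on }\Theta.\tag{9}$$

Averaging over $U$ and using (7) gives $|c_0|\le\sup|G|+2\omega+2\omega\sqrt L\le C\omega\sqrt L$, so $\|f+c_0\|_U\le C\omega\sqrt L$. If $\theta$ is interior to $\Theta$, Jensen's inequality on a small ball around $\theta$ gives $e^{\theta^\top w}\le C_\theta\,p_U(w)$. By the Cauchy–Schwarz inequality,

$$|F(z)|\le C_\theta\,\omega\sqrt L\;Z(2\operatorname{Re}z-\theta)^{1/2}.\tag{10}$$

As $\mathbb D$ is open, every point of $\mathbb B$ is the midpoint of an interior point of $\Theta$ and a point of $\mathbb D$. So (10) and (7) give $|H_F|\le C\omega\sqrt L$ on each compact subset of $\Omega$.

Let $0<\beta<\gamma$. By Lemma 1(iii), there is a convex open set $\Omega'\supset\Theta$, relatively compact in $\Omega$, such that the open set $\mathbb O\doteq\{u_{\Omega'}<1-\beta\}$ meets $\mathbb S$. Choose $\alpha_0$ and $v$ by Lemma 3. Then (9) and Lemma 1(ii) give $c\le\max_{\mathbb K}|H_F|\le C\omega L^{(1-\beta)/2}$. That is,

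$$\omega(L)\ge cL^{-(1-\beta)/2}.$$

For $\beta=0$, this holds for any $\alpha_0$ and $v$, by (7).

Take $L\doteq\lceil L_\beta\rceil$ and $\epsilon\doteq c'L^{-(1-\beta)/2}$, with $c'\le1$ small enough that $\epsilon<\omega(L)$. Either $L=T$, or $T\epsilon/L\le TL^{-(3-\beta)/2}\le P$. In both cases Lemma 2 applies, and gives (5).

**The upper bound.** We first analyze the algorithm, and then build the estimator.

**Lemma 4** *If $f$ is an $(\epsilon,M)$-estimator, the regret of $\mathcal A_{f,N}$ is at most*

$$C\big[T(\epsilon^2+N^{-2})+M^2(1+NP)\ln(TN)\big].$$

**Proof:** Let $\mathrm E_t$ denote expectation given the past, and put $D\doteq|x-\alpha_t|\le\sqrt2$. The choice of $\eta$ gives

$$\tfrac12\mathrm E_ty_t(x)^2\le\eta^2(M^2+\lambda^2)D^2=\eta\lambda D^2/8.$$

Since $\sum_xq_t(x)(x-\alpha_t)=0$, it follows that $\mathrm E_tW_t\le1$, and so $\mathrm E\ln W_t\le0$.

Next, $\phi(y)\phi(-y)=1+y^4/4\ge1$, whence $\ln\phi(y)\ge-\ln\phi(-y)\ge y-y^2/2$. By strong concavity,

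$$\begin{aligned}\eta^{-1}\mathrm E_t\ln\phi(y_t(x))&\ge\nabla\psi(\theta_t-a\alpha_t)^\top(x-\alpha_t)-\epsilon D-\lambda D^2/4\\&\ge\mathrm{CE}(x;\theta_t)-\mathrm{CE}(\alpha_t;\theta_t)-\epsilon^2/\lambda.\end{aligned}$$

Let $x_1,\dots,x_T\in\mathbb G$ have $S$ switches, and put $\hat q_t(x)\doteq q_t(x)\phi(y_t(x))/W_t\le1$. The ratio $\hat q_t(x_t)/q_{t+1}(x_{t+1})$ is at most $T\,\#\mathbb G$ at a switch, and at most $(1-1/T)^{-1}$ otherwise. Telescoping gives

$$\sum_t\big[\ln\phi(y_t(x_t))-\ln W_t\big]\le(S+1)\ln(T\,\#\mathbb G)+1.$$

The regret against $(x_t)$ is thus at most

$$T\epsilon^2/\lambda+\eta^{-1}\big[(S+1)\ln(T\,\#\mathbb G)+1\big].\tag{11}$$

We pass to a general reference through an unbiased random sequence with few switches, a reduction due to Wang et al. (2026). Let $s_{t,i}\doteq\sum_{j\le i}r_{t,j}$. Draw a single $Y$ uniformly in $[0,1)$, and set

$$x_{t,i}\doteq\big(\lfloor Ns_{t,i}+Y\rfloor-\lfloor Ns_{t,i-1}+Y\rfloor\big)/N.$$

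Then $x_t\in\mathbb G$, $\mathrm Ex_t=r_t$ and $|x_t-r_t|^2\le d/N^2$. Smoothness gives $\mathrm E\,\mathrm{CE}(x_t;\theta_t)\ge\mathrm{CE}(r_t;\theta_t)-\Lambda d/(2N^2)$. Also $\mathrm ES\le N\sum_{t,i}|s_{t+1,i}-s_{t,i}|\le dNP$. Averaging (11) over $Y$ and using $\#\mathbb G\le(N+1)^d$ completes the proof. □

The construction of the estimator uses two published results.

* **Hörmander's estimate** (Hörmander, 1990, Theorem 4.4.2). Let $\varphi$ be psh on a pseudoconvex open set, and let $\varpi$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\varpi|^2e^{-\varphi}<\infty$. Then $\bar\partial h=\varpi$ has a solution satisfying $\int|h|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\varpi|^2e^{-\varphi}$.
* **The Paley–Wiener theorem for tubes** (Saitoh, 1988). Let $\mathbb B'$ be convex and open, and let $F$ be holomorphic and square integrable on $\mathbb B'+i\mathbb R^d$. Then $F(z)=\int k(w)e^{z^\top w}dw$ for some function $k$, and $\int|F|^2=(2\pi)^d\int|k(w)|^2I(w)\,dw$, where $I(w)\doteq\int_{\mathbb B'}e^{2x^\top w}dx$.

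**Lemma 5** *Assume regular tails and $\gamma<\beta<1$. For every $L\ge1$, there is a $(CL^{-(1-\beta)/2},\,CL^{\beta/2})$-estimator.*

**Proof:** Fix $\varrho$ with $1-\beta<\varrho<1-\gamma$. The set $\{u\le\varrho\}$ is compact by Lemma 1(iv), and disjoint from $\mathbb S$ by (3).

Let $\mathcal D$ be a dilation of ratio slightly larger than $1$, centered at an interior point of $\Theta$. Put $\mathbb B'\doteq\mathcal D\mathbb B$, $\Omega'\doteq\mathcal D\Omega$ and $u'\doteq u\circ\mathcal D^{-1}$. We take the ratio so close to $1$ that the compact set $\{u'\le\varrho\}$ still lies in $\Omega\setminus\mathbb S$. By convexity, $u'=0$ on $\Theta$, and $\mathbb B'$ contains the $\rho$-neighborhood of $\mathbb B$ for some $\rho>0$.

Fix a smooth function $\chi$, compactly supported in $\Omega\setminus\mathbb S$ and equal to $1$ near $\{u'\le\varrho\}$. With the basis $(e_l)$ from the proof of Lemma 1(iv), put

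$$Q(z)\doteq\prod_{l=1}^d\big(1+\sigma_{\mathbb B'}(e_l)-e_l^\top z\big)^2.$$

Every factor has modulus at least $1$ on $\Omega'$, so $|Q(z)|\ge c(1+|z|^2)$ there.

Fix $\alpha\in\mathbb P$ and a coordinate $j$. The function

$$g(z)\doteq Q(z)\,e^{-z^\top w_0}\,Z(z)\,\frac{\partial_jZ(z-a\alpha)}{Z(z-a\alpha)}$$

is holomorphic on $\Omega\setminus\mathbb S$, and bounded on the support of $\chi$ uniformly in $\alpha$. The form $\bar\partial(\chi g)=g\,\bar\partial\chi$ is supported where $u'>\varrho$. Hörmander's estimate on $\Omega'$, with $\varphi\doteq u'\ln L$, gives $h$ such that $\bar\partial h=\bar\partial(\chi g)$ and

$$\int_{\Omega'}|h|^2L^{-u'}(1+|z|^2)^{-2}\le CL^{-\varrho}.\tag{12}$$

So $F\doteq(\chi g-h)/Q$ is holomorphic on $\Omega'$. Since $u'\le1$,

$$\int_{\Omega'}|F|^2\le CL^{1-\varrho}\le CL^\beta.\tag{13}$$

On a fixed bounded complex neighborhood of $\Theta$, we have $\chi=1$ and $u'\le\varrho-(1-\beta)$. There $h$ is holomorphic, and its squared $L^2$ norm is at most $CL^{-(1-\beta)}$ by (12). The mean value inequality gives

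$$|F-g/Q|\le CL^{-(1-\beta)/2}\quad\text{on }\Theta.\tag{14}$$

Write $F(z)=\int k(w)e^{z^\top w}dw$ by the Paley–Wiener theorem. For each $x\in\mathbb B$, integration over the ball of radius $\rho$ around $x$ gives $I(w)\ge ce^{2x^\top w+\rho|w|}$. Taking the supremum over $x$,

$$I(w)\ge c\exp\big(\sigma_\Theta(w)+\sigma_{\mathbb D}(w)+\rho|w|\big).\tag{15}$$

In particular, $k=0$ almost everywhere on $\{\sigma_{\mathbb D}=\infty\}$. Almost everywhere else, $b(w_0+w)>0$ by (4).

Define $f_j(\alpha,w)\doteq\operatorname{Re}k(w-w_0)/b(w)$. We set it to zero where $b=0$, and on a Lebesgue-null set carrying the singular part of $\mu$. By (14),

$$\mathrm E_\theta f_j=\frac{e^{\theta^\top w_0}\operatorname{Re}F(\theta)}{Z(\theta)}=\partial_j\psi(\theta-a\alpha)+O\big(L^{-(1-\beta)/2}\big).$$

By (4), (15) and (13),

$$\mathrm E_\theta f_j^2\le C\int_{\{k\neq0\}}\frac{|k(w)|^2e^{\sigma_\Theta(w)}}{b(w_0+w)}\,dw\le C\int|k|^2I\le CL^\beta.$$

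All constants are uniform in $\alpha$ and $\theta$. To obtain joint measurability, carry out the construction on a finite $L^{-1}$-net of $\mathbb P$ and use a nearest point of the net. This adds $O(L^{-1})$ to the bias. □

Finally, apply Lemmas 4 and 5 with $L\doteq L_\beta$ and $N\doteq\lceil L^{(1-\beta)/2}\rceil$:

$$R_T(P)\le C\big[TL^{\beta-1}+L^\beta+PL^{(1+\beta)/2}\big]\ln T.$$

Since $L\le T$ and $P\le TL^{-(3-\beta)/2}$, each of the three terms is at most $\Phi_\beta(T,P)$. This proves (6), and the theorem. □

**Comments on $\mathcal A_{f,N}$ and Theorem 1** For $\gamma=0$ and regular tails, hiding $\theta_t$ does not change the exponents known under full information. For $\gamma>0$ it does, however smooth and well conditioned the certainty equivalent may be on the real domain.

No fixed number of extra observations repairs this. Suppose that the investor sees $k$ independent draws from $p_{\theta_t}$ in each round. Their sum is sufficient for $\theta_t$, and follows the family generated by $\mu^{*k}$. That family has moment generating function $Z^k$, hence the same $\mathbb D$ and $\mathbb S$, and its certainty equivalent is $k\cdot\mathrm{CE}$. So the lower bound holds with the same $\gamma$.

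The algorithm uses $T$ and $P$ for tuning, and its grid is exponential in $d$. We make no claim about efficiency or about the dependence of the constants on $d$.

## 4. Tracking portfolios under light tails

When $\mathbb D=\mathbb R^d$, we have $\Omega=\mathbb C^d$ and $u=0$, since a bounded psh function on $\mathbb C^d$ is constant. A single zero of $Z$ then gives $\gamma=1$. A finer scale is provided by Siciak's extremal function

$$V(z)\doteq\sup\Big\{\tfrac1n\ln|A(z)|:\ n\ge1,\ A\text{ a polynomial of degree at most }n,\ |A|\le1\text{ on }\Theta\Big\}.$$

For a convex body $\Theta\subset\mathbb R^d$, the function $V$ is continuous, vanishes exactly on $\Theta$, and tends to infinity with $|z|$ (Klimek, 1991). Put $\Gamma\doteq\inf_{\mathbb S}V$.

We use Siciak's approximation theorem (Siciak, 1962). If $0<\Gamma_1<\Gamma_2$ and $g$ is bounded and holomorphic on $\{V<\Gamma_2\}$, then $g$ is within $Ce^{-n\Gamma_1}\sup|g|$ of a polynomial of degree at most $n$, uniformly on $\Theta$. The constant can be taken independent of $g$, by the uniform boundedness principle.

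**Theorem 2** *Fix a market. Suppose that $\int e^{c|w|^p}d\mu<\infty$ for some $c>0$ and $1<p<\infty$, or that $\mu$ has bounded support, in which case put $p\doteq\infty$. Let $1/p+1/q=1$.*

*(i) If $\mu$ is Gaussian, then $R_T(0)=O(\ln T)$.*

*(ii) If $\mu$ is not Gaussian, then $0<\Gamma<\infty$ and*

$$R_T(0)\ge T^{\,1-\frac{q\Gamma+o(1)}{\ln\ln T}}.\tag{16}$$

*If moreover $\mu$ has finite support, then $R_T(0)\ge cT$.*

*(iii) In case (ii), equality holds in (16) if $p<\infty$ and $b(w)\ge ce^{-C|w|^p}$ on a translate of $\mathbb R^d_+$, or if $p=\infty$ and $b\ge c$ on some cube.*

**Proof:** (i) If $\mu$ has covariance $\Sigma$, then $f(\alpha,w)\doteq w-a\Sigma\alpha$ is a $(0,C)$-estimator. Apply Lemma 4 with $N=T$.

(ii) By Young's inequality, $Z$ is entire and $|Z(z)|\le Ce^{C|z|^q}$. Suppose that it has no zero. For each real $v$, Hadamard's factorization theorem shows that the characteristic function $s\mapsto Z(isv)$ is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), such a polynomial has degree at most two. Every projection of $\mu$ is then Gaussian, and so is $\mu$, a contradiction. Hence $\mathbb S$ is nonempty. As it is closed and disjoint from $\Theta$, we get $0<\Gamma<\infty$.

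Fix $\Gamma_1>\Gamma$ and $\kappa>0$. Apply Lemma 3 to $\mathbb O\doteq\{V<\Gamma_1\}$, and take $F$ and $\omega$ as in (9) and (10), with $L=T$. By (10) and (7),

$$|H_F(z)|\le C\omega\sqrt T\,e^{C|z|^q}\quad\text{on }\mathbb C^d.$$

Let $A$ be the Taylor polynomial of $H_F$ at the origin, of degree

$$n\doteq\Big\lceil\frac{(1+\kappa)\,q\ln T}{2\ln\ln T}\Big\rceil.$$

Apply Cauchy's estimates on the ball of radius $n^{1/q}$. On a fixed ball containing $\Theta\cup\mathbb K$, they give, for large $T$,

$$|H_F-A|\le\omega\sqrt T\,e^{Cn}n^{-n/q}\le\omega.$$

By (9), $|A|\le C\omega$ on $\Theta$. By the definition of $V$, $|A|\le C\omega e^{n\Gamma_1}$ on $\mathbb K$. Lemma 3 now gives $\omega(T)\ge ce^{-n\Gamma_1}$, and Lemma 2 gives $R_T(0)\ge cTe^{-2n\Gamma_1}$. Letting $\Gamma_1\downarrow\Gamma$ and $\kappa\downarrow0$ proves (16).

If $\mu$ has finite support, the functions $\theta\mapsto\mathrm E_\theta f$ form a finite-dimensional space which contains the constants. If it contained $G$, the corresponding $H_F$ would vanish on $\Theta$, hence everywhere, contrary to Lemma 3. So $G$ is at positive distance from this space, and $\inf_L\omega(L)>0$. Lemma 2 gives linear regret.

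(iii) For each large $n$, the hypothesis provides a cube on which $b\ge e^{-Cn}$, with half-side $\rho_n\asymp n^{1/p}$ and center $w_n=O(n^{1/p})$. When $p=\infty$, this cube is fixed.

Let $m\doteq n+1$. Let $\varphi_n$ be the density of $w_n+\rho_n\bar X$, where $\bar X$ is the average of $m$ independent uniform vectors in $[-1,1]^d$. It is supported in the cube, and its Laplace transform is

$$\Psi_n(z)=e^{z^\top w_n}\prod_{l=1}^d\Big(\frac{\sinh(\rho_nz_l/m)}{\rho_nz_l/m}\Big)^m.$$

Since $\rho_n=o(n)$, on any fixed compact set $\Psi_n$ is eventually free of zeros and $|\Psi_n|=e^{o(n)}$ uniformly.

In each coordinate, $\varphi_n$ is a convolution of $m$ uniform densities. Each of them is bounded by $m/\rho_n$, and has as its derivative a measure of total variation $m/\rho_n$. Placing derivatives on distinct factors shows that all partial derivatives of $\varphi_n$ of order at most $n$ are bounded by

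$$(m/\rho_n)^{n+d}=n^{n/q}e^{O(n)}.$$

Fix $0<\Gamma_1<\Gamma_2<\Gamma$. The function $g(z)\doteq Z(z)\,\partial_jZ(z-a\alpha)/Z(z-a\alpha)$ is holomorphic on $\{V<\Gamma_2\}$, and bounded there uniformly in $\alpha$. Siciak's theorem, applied to $g/\Psi_n$, gives a polynomial $A$ of degree at most $n$ such that

$$|A\Psi_n-g|\le e^{-n\Gamma_1+o(n)}\quad\text{and}\quad|A|\le e^{o(n)}\qquad\text{on }\Theta.$$

Since $V$ is bounded on the unit polydisc, Cauchy's estimates bound the coefficients of $A$ by $e^{O(n)}$. The function $k\doteq A(-\partial)\varphi_n$ is therefore bounded by $n^{n/q}e^{O(n)}$. It is supported in the cube, and its Laplace transform is $A\Psi_n$.

Set $f_j\doteq\operatorname{Re}k/b$, treating the singular part of $\mu$ and measurability as in Lemma 5. This gives an estimator with

$$\epsilon=e^{-n\Gamma_1+o(n)},\qquad M=n^{n/q}e^{O(n)}.$$

For $0<\kappa<1$, take $n\doteq\lfloor(1-\kappa)q\ln T/(2\ln\ln T)\rfloor$, so that $M^2=T^{1-\kappa+o(1)}$. Lemma 4 with $N=T$ gives

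$$R_T(0)\le T^{\,1-\frac{(1-\kappa)q\Gamma_1+o(1)}{\ln\ln T}}.$$

Let $\Gamma_1\uparrow\Gamma$ and $\kappa\downarrow0$. □

## 5. Worked markets

**Gamma returns:** If the coordinates of $w$ are independent centered gamma variables, then the tails are regular and $Z$ has no zero. So $\gamma=0$, and $R_T(P)=T^{o(1)}\max\{1,T^{1/3}P^{2/3}\}$.

In the remaining examples, $d=1$ and $\Theta=[-\vartheta,\vartheta]$, with $a\le\vartheta$.

**Two regimes with Laplace noise:** Let $\mu$ be the law of $X\pm m$, where $X$ has density $e^{-|x|}/2$, the sign is fair and independent, and $m>0$. Assume $\vartheta+2a<1$. Then $Z(z)=\cosh(mz)/(1-z^2)$, the tails are regular, and

$$\Omega=\Big\{|\operatorname{Re}z|<\frac{1+\vartheta}2\Big\},\qquad\mathbb S=[0,a]+\frac{i\pi}m\Big(\mathbb Z+\frac12\Big).$$

With $\nu\doteq\pi/(1+\vartheta)$, the exponent is

$$\gamma=\frac{J(\pi/(2m))}{J(0)},\qquad J(y)\doteq\int_y^\infty\frac{dt}{\sqrt{\sin^2(\nu\vartheta)+\sinh^2(\nu t)}}.\tag{17}$$

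To see this, consider $W(z)\doteq\int_0^z(\sin^2\nu\vartheta-\sin^2\nu s)^{-1/2}ds$. In the variable $\sin\nu s$, it is the Schwarz–Christoffel map onto a rectangle. It sends the upper half of $\Omega$ to a rectangle of height $J(0)$. The interval $\Theta$ goes to the bottom, the edges of the strip go to the top, and the two remaining real segments go to the vertical sides. By reflection, $u=\operatorname{Im}W/J(0)$ on the upper half of $\Omega$.

For $z$ in the first quadrant of $\Omega$, $\sin^2\nu z$ lies in the upper half-plane, so $\operatorname{Im}W'(z)>0$. Thus $u$ increases with $\operatorname{Re}z$ there. Since $u(iy)=1-J(y)/J(0)$, the minimum of $u$ on $\mathbb S$ is attained at $i\pi/(2m)$, which proves (17).

As $m$ runs from $0$ to $\infty$, the right side of (17) increases continuously from $0$ to $1$. Every exponent in $(0,1)$ is thus the minimax exponent of one of these markets.

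**Two regimes with Gaussian noise:** Replace $X$ by a standard Gaussian. For $m=0$, this is Markowitz' model, and the regret is $O(\ln T)$. For $m>0$, the set $\mathbb S$ is as above, and Theorem 2 applies with $p=q=2$. For an interval, $\cosh V(z)=(|z-\vartheta|+|z+\vartheta|)/(2\vartheta)$. Hence

$$R_T(0)=T^{\,1-\frac{2\operatorname{arsinh}(\pi/(2m\vartheta))+o(1)}{\ln\ln T}}.$$

An arbitrarily small fixed separation of the regimes changes the asymptotic regret from logarithmic to nearly linear.

**Bounded returns:** If $\mu$ is uniform on $[-1,1]$, then $Z(z)=\sinh(z)/z$ and

$$R_T(0)=T^{\,1-\frac{\operatorname{arsinh}(\pi/\vartheta)+o(1)}{\ln\ln T}}.$$

If $\mu$ is uniform on $\{-1,1\}$, the regret is linear.

## 6. Conclusion

Nock et al. (2011) showed that the certainty equivalent has the same simple form in every exponential family. When it must be learned from returns, these families differ widely, and the differences are measured by the complex zeros of $Z$. Regular exponential tails allow a continuum of rates, given by (3). Under light tails, the Gaussian assumption is necessary and sufficient for regret $O(T^{1-c})$ with some $c>0$.

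Our lower bound holds for every market satisfying (2), but the matching upper bounds require a lower bound on the density. They leave open infinite lattice families, and families which are light-tailed in some directions only. The $T^{o(1)}$ factors in Theorem 1 and the dependence on the number of assets also remain to be determined.
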